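# A Short Deterministic Regret Analysis of FCOM, with Counterexamples to the Original Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** FCOM is a federated bandit algorithm that monitors $M$ of $N$ units in each trial while learning a shared low-rank reward model. Its main theorem asserts regret of order $\sqrt T\ln T$ with logarithmic communication. We show that this theorem is false as stated: FCOM can suffer linear regret under the stated hypotheses, even when it starts at the true parameters. We then prove a corrected theorem by a short argument that uses no concentration inequality, no confidence ellipsoid and no convergence theory. If the geometric convergence behind the original statement is made a hypothesis, the corrected theorem returns the original regret bound verbatim for $M\le7$, and with $MT$ in place of $T$ in its leading terms for every $M$. For $M\ge9$, the original bound can fail even with exact estimates.

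## I. Introduction

A clinic that can examine only a few of its patients at a time must choose whom to examine while it is still learning how each patient evolves. Kosolwattana, Wang, Al Kontar and Lin [1] designed the Federated Collaborative Online Monitoring (FCOM) algorithm for such problems. Units fit a low-rank model by alternating least squares (ALS), a server selects units by an upper confidence bound (UCB) score, and statistics are exchanged only when a determinant test fires.

Theorem 1 of [1] bounds the regret and the communication cost of FCOM. The route outlined there starts from q-linear convergence of the estimates, builds two confidence ellipsoids, converts them into a prediction interval, and sums the interval widths. We refer throughout to the arXiv text of May 2024. That text omits the appendix it cites and does not define the constants $m$ and $v$ of the theorem, so we allow any $m\ge0$ and $v\in(0,1)$ that do not depend on the horizon.

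We do not prove the theorem at its stated strength, because it is false. Its hypotheses do not force the estimates to converge, and its leading terms ignore the number of units selected per trial. Once convergence is assumed, however, the ellipsoids are unnecessary. A nonnegative exploration bonus can cost no more than its sum over the selected units, whether or not it is a valid confidence width. That sum is controlled by linear algebra alone.

Our contributions are as follows:

- We prove regret and communication bounds that hold on every bounded run, for all tuning parameters (Theorem 1). The proof consists of one exchange inequality, one matrix comparison and one telescoping sum.
- We recover the regret bound of [1], with its constants, under an explicit convergence hypothesis (Corollary 1).
- We show that FCOM can have linear regret without such a hypothesis (Proposition 2), and that the missing factor $\sqrt M$ is needed even with exact estimates (Proposition 3).

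## II. Related work

### A. Online monitoring

FCOM is the federated form of CL-UCB [2], whose regret theorem presupposes a proper initialization of ALS. The score with two bonuses and the appeal to q-linear convergence come from the factorization bandits of Wang, Wu and Wang [3], [4]. Local convergence results for ALS, such as [5], concern iterations on a fixed objective. They do not control the distance to the true parameters as noisy data arrive.

Selecting $M$ units is a combinatorial semi-bandit problem. Oetomo et al. [6] corrected an earlier potential argument for this setting, and Takemura et al. [7] proved nearly matching regret bounds with a factor $\sqrt M$. Neither treats a learned representation.

### B. Federated online learning

The upload test of FCOM, and the quantity $1+(N-1)(\gamma-1)$ in its bound, appear in the work of Li and Wang [8]. Proposition 1 below adapts the covariance comparison of He et al. [9]. Lemma 1 is a batched form of the standard log-determinant potential argument [10], [11], and traces of inverse Gram matrices also serve as potentials in [12]. We claim no novelty for these tools, and we prove the forms that we use.

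## III. Method

### A. Problem Statement

In trial $t$, unit $i\in[N]$ has a feature vector $x_{it}\in\mathbb R^p$ and mean reward $f_{it}=x_{it}^\top Qc_i$, where $Q\in\mathbb R^{p\times K}$ and $c_i\in\mathbb R^K$ are unknown. The server selects a set $\mathscr A_t$ of $M$ units. Each selected unit observes $y_{it}$, which is $f_{it}$ plus independent $\mathcal N(0,\sigma^2)$ noise. With $\mathscr A_t^*$ a set of $M$ units of largest mean reward, the regret is

$$R(T)=\sum_{t=1}^T\Big(\sum_{i\in\mathscr A_t^*}f_{it}-\sum_{i\in\mathscr A_t}f_{it}\Big).\tag{1}$$

Using noisy rewards in (1) would add a sub-Gaussian martingale, which is at most $2\sigma\sqrt{MT\ln(1/\delta)}$ with probability $1-\delta$.

As in [1], we assume that $\|x_{it}\|\le S$, and that the true parameters and all their estimates satisfy $\|Q\|_F\le L$ and $\|c_i\|\le P$. We call such a run *bounded*. The remaining hypothesis of [1], that two Hessians are positive definite, always holds because of the ridge penalties. We write $\|g\|_V^2=g^\top Vg$.

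### B. Federated Collaborative Online Monitoring

**1) Monitoring strategy.** Unit $i$ holds estimates $\hat Q_i,\hat c_i$, statistics $(D_i,d_i)$ and $(A_i,b_i)$, and a buffer $(\Delta A_i,\Delta b_i)$. The server holds $(A_g,b_g)$. Initially $D_i=\eta_2I_K$ and $A_i=A_g=\eta_1I_{Kp}$, with $\eta_1,\eta_2>0$, and the other statistics are zero. Here $D_i$ is the only block of the $NK\times NK$ matrix of [1] that unit $i$ uses. A subscript $t$ denotes the value at the start of trial $t$. Put

$$w_{it}=\hat Q_{it}^\top x_{it},\qquad z_{it}=\hat c_{it}\otimes x_{it},\qquad \hat y_{it}=x_{it}^\top\hat Q_{it}\hat c_{it}.$$

For given $\alpha^c,\alpha^q\ge0$, the server selects the $M$ largest scores $\hat y_{it}+B_{it}$, where

$$B_{it}=\alpha^c\|w_{it}\|_{D_{it}^{-1}}+\alpha^q\|z_{it}\|_{A_{it}^{-1}}.\tag{2}$$

**2) Local update.** Each selected unit makes between $1$ and $J$ passes. A pass computes $w$ and $z$ from the current estimates, adds $(ww^\top,wy_{it})$ to $(D_i,d_i)$, and adds $(zz^\top,zy_{it})$ to both $(A_i,b_i)$ and the buffer. It then sets $\hat c_i=D_i^{-1}d_i$ and $\operatorname{vec}\hat Q_i=A_i^{-1}b_i$.

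**3) Global update.** Fix $\gamma\ge1$. A selected unit uploads and empties its buffer if

$$\det A_i>\gamma\det(A_i-\Delta A_i).\tag{3}$$

The server adds the uploads to $(A_g,b_g)$. If there were any, it broadcasts these statistics and the estimate $A_g^{-1}b_g$. Every unit adopts this estimate of $Q$ and sets $(A_i,b_i)=(A_g+\Delta A_i,\,b_g+\Delta b_i)$. The cost $C(T)$ is $N$ times the number of broadcasts.

This is Algorithm 1 of [1], with one clarification. There, a broadcast sets $A_i=A_g$ without clearing unsent buffers, so that $A_i-\Delta A_i$ in (3) can become indefinite. We keep the buffer in $A_i$, as in [8]. Proposition 2 is unaffected by this choice, since no upload occurs in it.

The analysis needs two facts. The first bounds a sum of widths. Define

$$H(n,\rho)=\ell+\rho\min\{1,\ell\},\qquad\text{where }\ell=\ln(1+\rho T/n).$$

**Lemma 1.** *Let $\eta,\rho>0$, and let $g_{it}\in\mathbb R^n$ satisfy $\|g_{it}\|^2\le\rho\eta/M$ for $t\le T$ and $i\in\mathscr A_t$. With $V_t=\eta I+\sum_{s<t}\sum_{i\in\mathscr A_s}g_{is}g_{is}^\top$,*

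$$\sum_{t\le T}\sum_{i\in\mathscr A_t}\|g_{it}\|_{V_t^{-1}}\le\sqrt{MTn\,H(n,\rho)}.$$

The second compares the matrix of one unit with the pooled data.

**Proposition 1.** *Let $\Gamma=1+(N-1)(\gamma-1)$. For all $i$ and $t$,*

$$\eta_1I+\sum_{s<t}\sum_{j\in\mathscr A_s}z_{js}z_{js}^\top\preceq\Gamma A_{it}.$$

These statements and the two results of the next subsection are proved in the Appendix.

### C. Regret Analysis

Let $G=\min\{\sqrt N,\sqrt\Gamma\}$. Theorem 1 of [1] claims that, with probability at least $1-\delta$,

$$R(T)\le2\alpha^c\sqrt{2TNK\ln\Big(1+\frac{TS^2L^2}{\eta_2NK}\Big)}+2\alpha^qG\sqrt{2TKp\ln\Big(1+\frac{TS^2P^2}{\eta_1Kp}\Big)}+\frac{2mv^2(1-v^{2T})}{1-v^2}.\tag{4}$$

It also claims the bound (6) below with $JM$ replaced by $1$. The *prescribed radii* are those of [1, Lemma 1] at $t=T$, with geometric rates below one. We use only that they satisfy

$$\alpha^c>\sqrt{\eta_2}P,\qquad\alpha^q>\sqrt{\eta_1}L,\qquad\alpha^c\sim\sqrt{NK\ln T},\qquad\alpha^q\sim\sqrt{Kp\ln T}.$$

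For the corrected statement, set

$$\rho_c=\frac{MS^2L^2}{\eta_2},\qquad\rho_q=\frac{MS^2P^2}{\eta_1},\qquad e_t=\max_i|\hat y_{it}-f_{it}|.$$

**Theorem 1.** *On every bounded run, and for all $\alpha^c,\alpha^q\ge0$,*

$$R(T)\le\alpha^c\sqrt{MTNK\,H(NK,\rho_c)}+\alpha^qG\sqrt{MTKp\,H(Kp,\rho_q)}+2M\sum_{t\le T}e_t.\tag{5}$$

*If $\gamma>1$, then*

$$C(T)\le\frac{N}{\ln\gamma}\,Kp\ln\Big(1+\frac{JM\,TS^2P^2}{\eta_1Kp}\Big).\tag{6}$$

The three terms of (5) pay for exploring the memberships, exploring the representation, and prediction error. The proof never uses how the estimates are computed. The bound (6) is that of [1] when $J=M=1$, and otherwise exceeds it by at most $NKp\ln(JM)/\ln\gamma$.

The last term of (4) is attributed in [1] to q-linear convergence of the estimates. Since

$$|\hat y_{it}-f_{it}|\le SP\|\hat Q_{it}-Q\|_F+SL\|\hat c_{it}-c_i\|,$$

convergence at rate $r^t$ gives $e_t\le\mu v^{2t}$ with $v=\sqrt r$ and some constant $\mu$.

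**Corollary 1.** *Fix $\mu\ge0$ and $v\in(0,1)$. There is a constant $m$, independent of $T$ and of the run, such that on every bounded run with $e_t\le\mu v^{2t}$ for $t\le T$:*

*(a) inequality (4) holds with $MT$ in place of $T$ in its first two terms;*

*(b) inequality (4) holds verbatim if $M\le7$.*

*In (a), one can take $m=M\mu$ when $\rho_c,\rho_q\le7$.*

**Remark 1.** We do not claim that FCOM satisfies this hypothesis. When $\sigma>0$, no estimator satisfies it with high probability uniformly over instances. Indeed, take $K=p=1$, $x_{it}=c_i=1$, and $Q=1$ or $Q=1-\sigma/\sqrt{MT}$. The two laws of the observations have Kullback–Leibler divergence at most $1/2$, hence total variation distance at most $1/2$. Under one of them, $e_T\ge\sigma/(2\sqrt{MT})$ with probability at least $1/4$. For noisy data, (5) is therefore the meaningful form. It gives regret $O(\sqrt T\ln T)$ under the prescribed radii as soon as $e_t=O(t^{-1/2})$.

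## IV. Counterexamples

### A. Linear regret of FCOM

The point $(\hat Q_i,\hat c_i)=(0,0)$ is fixed by the local update, and both bonuses vanish there. One uninformative observation can move a unit to this point, or close to it.

**Proposition 2.** *Let $N=2$, $M=K=p=1$, $S=L=P=1$ and $Q=c_1=c_2=1$.*

*(a) Fix any initial estimates in $[-1,1]$, any tuning parameters and any tie-breaking rule for the server. There is a feature sequence such that, for infinitely many $T$, with probability at least $1/4$ the run is bounded and $R(T)\ge(T-1)/2$.*

*(b) Let $J=1$, $\gamma>1$, $\sigma>0$ and $\alpha^c>\sqrt{\eta_2}$, and start at the true parameters. For every $T\ge2$ and $\delta'>0$, there are strictly positive features such that, with probability at least $1-\delta'$, the run is bounded, has no ties, and has $R(T)\ge(T-1)/2$.*

Under the prescribed radii, the right side of (4) is $O(\sqrt T\ln T)$. Part (a) thus refutes (4) for $\delta<1/4$, even if $m$ and $v$ depend on the instance. Part (b) shows that the failure does not rely on ties or zero features.

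*Proof.* (a) Let both features be zero in trial 1. Name the units so that unit 1 is selected with probability at least $1/2$, and condition on this event. The update adds nothing to any statistic, so it sets both estimates of unit 1 to zero.

For $t\ge2$, let $x_{2t}=0$ and $x_{1t}=s$, where $s\in\{1,-1\}$ is fixed. Then $w=z=0$ for both units in every pass. All scores are zero, no statistic changes, and (3) never holds. The number $k$ of trials in $\{2,\dots,T\}$ that select unit 1 therefore has the same law for both signs.

The regret is $T-1-k$ if $s=1$, and $k$ if $s=-1$. For each $T$, one sign thus gives $R(T)\ge(T-1)/2$ with conditional probability at least $1/2$. Some sign does so for infinitely many $T$.

(b) Use features $(\lambda,\lambda/2)$ in trial 1 and $(1,\kappa)$ afterwards, with small $\lambda,\kappa>0$. Unit 1 is selected first, and it does not upload if $\lambda^2\le(\gamma-1)\eta_1$. Its estimates become $\lambda y_{11}/(\eta_1+\lambda^2)$ and $\lambda y_{11}/(\eta_2+\lambda^2)$. Its next score $U$ therefore tends to zero in probability as $\lambda\to0$. This score stays fixed until unit 1 is selected again or a broadcast occurs.

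Now follow unit 2 as if it were selected in every later trial. Choose $\kappa\le1/2$ so small that

$$T\kappa^2\le(\gamma-1)\eta_1,\qquad\eta_2+T\kappa^2<(\alpha^c)^2,$$

and so that $\kappa\sum_{t=2}^T|y_{2t}|\le\min\{\eta_1,\eta_2\}$ with probability at least $1-\delta'/2$. On this event, induction gives $|b_2|\le\eta_1$ and $|d_2|\le\eta_2$, so the estimates of unit 2 stay in $[-1,1]$. It never uploads, and its score is at least

$$\kappa|\hat Q_2|\big(\alpha^c/\sqrt{D_2}-1\big).$$

This is positive almost surely. The last factor is positive by the choice of $\kappa$. Moreover $b_2\neq0$ after each update, because its first increment is a nondegenerate Gaussian and each later increment is, given the past, either zero or a nondegenerate Gaussian.

The least of these $T-1$ scores is thus positive, and it does not depend on $\lambda$. For small $\lambda$, with probability at least $1-\delta'$, the event above holds, this least score exceeds $U$, and the estimates of unit 1 lie in $[-1,1]$. Unit 2 is then indeed selected in every later trial, and $R(T)\ge(T-1)(1-\kappa)$. ∎

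When part (a) starts at the true parameters, both confidence inequalities of [1, Lemma 1] hold throughout, since the weighted errors are at most $\sqrt{\eta_1}$ and $\sqrt{\eta_2}$. The gap lies in the passage to [1, Proposition 1]. In the identity

$$f-\hat y=w^\top(c-\hat c)+z^\top\operatorname{vec}(Q-\hat Q)+x^\top(Q-\hat Q)(c-\hat c),$$

the bonus covers only the first two terms. Here the third equals $\pm1$ in every trial after the first.

### B. Dependence on the monitoring capacity

The next example is not a run of ALS. It holds the estimates at the true values, so that $e_t=0$, and keeps the scores and matrix updates of FCOM with $J=1$. It shows that accurate estimation alone cannot give (4).

**Proposition 3.** *Let $K=p=1$, let $N\geq 2M$ be a multiple of $M$, and fix $\theta\in(0,1)$. With exact estimates and the prescribed radii, for every large multiple $T$ of $N/M$ there is a bounded run with*

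$$R(T)=(1-o(1))\,\theta^{3/2}\Big(1-\frac MN\Big)\alpha^c\sqrt{MNT\ln T}.\tag{7}$$

*In particular, for $M\ge9$ and $N$ large, no fixed $m$ and $v$ make (4) hold on all such runs.*

*Proof.* Take $Q=S=L=P=1$. Split the units into groups $0,1,\dots,N/M-1$ of size $M$, with $c_i=1$ in group 0 and $c_i=0$ elsewhere. Split time into phases $0,1,\dots,N/M-1$ of length $\tau=TM/N$. Put $r=\theta(\ln\tau)/\tau$ and $h=\theta\alpha^c\sqrt r$.

In phase 0, group 0 has feature 1 and all other groups have feature 0. Group 0 is always selected, and afterwards its units have $D_i,A_i\ge\tau$.

In step $s$ of phase $k\ge1$, group 0 has feature $h$, group $k$ has feature $\sqrt{\eta_2r(1+r)^{s-1}}$, and the rest have feature 0. For large $\tau$ all features are at most 1, because $h\to0$ and $r(1+r)^\tau\le r\tau^\theta\to0$.

If group $k$ was selected in the earlier steps of its phase, its units have $D_i=\eta_2(1+r)^{s-1}$, so their score is exactly $\alpha^c\sqrt r$. For large $\tau$, the score of group 0 is at most

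$$h\Big(1+\frac{\alpha^c+\alpha^q}{\sqrt\tau}\Big)<\alpha^c\sqrt r.$$

By induction, group $k$ is selected throughout phase $k$, at a cost of $Mh$ per trial. Hence $R(T)=(N-M)\tau h$, which is (7).

Finally, $G\le\sqrt N$ and $\alpha^q/\alpha^c\to N^{-1/2}$, so the right side of (4) is at most

$$(1+o(1))\sqrt8\,(1+N^{-1/2})\,\alpha^c\sqrt{NT\ln T}.$$

For $M\ge9$, this is smaller than (7) once $N$ is large and $\theta$ is close to 1. ∎

Letting $\theta\to1$ and $N\to\infty$ also shows that the constant 1 in the first term of (5) is optimal among bounds valid for every estimator.

## V. Conclusions & future work

The regret bound stated for FCOM does not follow from its hypotheses. A corrected bound, with an explicit prediction-error term and a factor $\sqrt M$, has a short deterministic proof. It reduces to the original bound when the estimates converge geometrically and $M\le7$. We have not settled the case $M=8$, or whether the factor $JM$ in (6) is needed. The main open problem is to find conditions on the features, or a change to the score, under which the error term in (5) is provably small for noisy data.

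## Appendix

**Proof of Lemma 1.** Let $Z_t=V_{t+1}-V_t$, so that $0\preceq Z_t\preceq\rho\eta I$. Then

$$\begin{aligned}
\sum_{i\in\mathscr A_t}\|g_{it}\|^2_{V_t^{-1}}
&=\operatorname{tr}\big(I-V_tV_{t+1}^{-1}\big)+\operatorname{tr}\big(Z_t(V_t^{-1}-V_{t+1}^{-1})\big)\\
&\le\ln\frac{\det V_{t+1}}{\det V_t}+\rho\eta\operatorname{tr}\big(V_t^{-1}-V_{t+1}^{-1}\big).
\end{aligned}$$

Here we applied $1-a\le-\ln a$ to the positive eigenvalues of $V_tV_{t+1}^{-1}$, and used $V_t^{-1}\succeq V_{t+1}^{-1}$.

Both terms telescope. If $\lambda_1,\dots,\lambda_n\ge1$ are the eigenvalues of $V_{T+1}/\eta$, the total over $t$ is at most

$$\sum_k\ln\lambda_k+\rho\sum_k(1-1/\lambda_k).$$

The $\lambda_k$ have mean at most $1+\rho T/n$, so $\sum_k\ln\lambda_k\le n\ell$ by concavity. Since $1-1/\lambda_k\le\min\{1,\ln\lambda_k\}$, the total is at most $nH(n,\rho)$. Cauchy–Schwarz over the $MT$ terms completes the proof. ∎

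**Proof of Proposition 1.** At the start of each trial, $A_j=A_g+\Delta A_j$. A buffer that has just grown is either emptied or fails test (3). In the second case,

$$\det\big(I+A_g^{-1/2}\Delta A_jA_g^{-1/2}\big)\le\gamma.$$

All eigenvalues of this matrix are at least 1, so each is at most $\gamma$. Thus $\Delta A_j\preceq(\gamma-1)A_g$, and this persists as $A_g$ increases.

Every product $z_{js}z_{js}^\top$ was added in a first pass, and now lies in $A_g$ or in a buffer. The matrix in the statement is therefore at most

$$A_{gt}+\sum_j\Delta A_{jt}\preceq A_{it}+(N-1)(\gamma-1)A_{gt}\preceq\Gamma A_{it}.\qquad∎$$

**Proof of Theorem 1.** The bonuses are nonnegative and $\mathscr A_t$ maximizes the total score, so

$$\sum_{i\in\mathscr A_t^*}f_{it}\le\sum_{i\in\mathscr A_t^*}(\hat y_{it}+B_{it})+Me_t\le\sum_{i\in\mathscr A_t}(\hat y_{it}+B_{it})+Me_t\le\sum_{i\in\mathscr A_t}(f_{it}+B_{it})+2Me_t.$$

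It remains to sum the two widths in (2) over all selections. We have $\|w_{it}\|\le SL$ and $\|z_{it}\|\le SP$, and we apply Lemma 1 three times.

1. Let $g_{it}\in\mathbb R^{NK}$ be $w_{it}$ placed in the $i$-th of $N$ blocks, and let $\eta=\eta_2$. Then $V_t$ is block diagonal, with $i$-th block at most $D_{it}$. Hence $\sum\|w_{it}\|_{D_{it}^{-1}}\le\sqrt{MTNK\,H(NK,\rho_c)}$.

2. Do the same with $z_{it}$ and $\eta=\eta_1$. The $i$-th block of $V_t$ is at most $A_{it}$, which contains all past products of unit $i$. Since $H(n,\rho)$ decreases in $n$, we get $\sum\|z_{it}\|_{A_{it}^{-1}}\le\sqrt N\sqrt{MTKp\,H(Kp,\rho_q)}$.

3. Let $g_{it}=z_{it}$ and $\eta=\eta_1$. Proposition 1 gives $A_{it}^{-1}\preceq\Gamma V_t^{-1}$, so the bound in item 2 also holds with $\sqrt\Gamma$ in place of $\sqrt N$.

This proves (5).

For (6), test (3) shows that a trial with an upload multiplies $\det A_g$ by more than $\gamma$. The determinant starts at $\eta_1^{Kp}$. Since $\operatorname{tr}A_g\le\eta_1Kp+JMTS^2P^2$, the arithmetic–geometric mean inequality keeps it at most $\big(\eta_1+JMTS^2P^2/(Kp)\big)^{Kp}$. Taking logarithms bounds the number of broadcasts. ∎

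**Proof of Corollary 1.** The last term of (5) is at most $2M\mu v^2(1-v^{2T})/(1-v^2)$. If $\rho\le7$, then $H(n,\rho)\le8\ell$. This gives (a) with $m=M\mu$ when $\rho_c,\rho_q\le7$.

In general, let $\ell'=\ln(1+\rho T/(Mn))$, which is the logarithm that appears in (4). Then $H(n,\rho)\le\ell+\rho$ and $\ell\le\ell'+\ln M$, while $\ell$ and $\ell'$ tend to infinity with $T$. So there is a $T_0$, depending only on $M$ and the two pairs $(n,\rho)$ in (5), such that for $T\ge T_0$ we have

$$H(n,\rho)\le8\ell,\qquad\text{and}\qquad MH(n,\rho)\le8\ell'\ \text{ if }M\le7.$$

These inequalities give (a) and (b) for $T\ge T_0$ and any $m\ge M\mu$.

For $T<T_0$, we have $R(T)\le2MSLP\,T_0$, while the last term of (4) is at least $2mv^2$. Hence $m=M\max\{\mu,\,SLP\,T_0/v^2\}$ works for all $T$. ∎
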